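# ONE NEURON PER FACE: A BURER-MONTEIRO FACTORIZATION OF CONVEX RELU NETWORKS WITH NO SPURIOUS LOCAL MINIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training a two-layer ReLU network with weight decay is equivalent to a convex program whose regularizer is NP-hard to evaluate. A Burer-Monteiro factorization with one block of neurons per activation region has been proposed as a substitute free of spurious local minima. We show that it has spurious local minima at every width, and we construct a factorization that has none. It places a single neuron on each *face* of the hyperplane arrangement. For arbitrary data, any number of outputs and any non-negative differentiable convex loss, every first-order stationary point without a zero neuron is globally optimal, and every suboptimal stationary point is a strict saddle. The construction is sharp: on symmetric data, omitting one face creates a spurious local minimum for some labels, however many neurons the other faces receive. After adding the coordinate hyperplanes, projected gradient flow converges to an exact global optimum for analytic losses, and deterministic projected gradient descent attains any accuracy in polynomially many iterations. The width depends on neither the accuracy nor the labels, and is polynomial in the sample size in fixed dimension. The positive results also hold for convolutional networks and ReLU self-attention.

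## 1 INTRODUCTION

Two-layer ReLU networks with weight decay have exact convex formulations (Pilanci & Ergen, 2020). With one output, the regularizer is a group lasso. With several outputs it is a cone-constrained nuclear norm, which is NP-hard to compute, and the known global algorithms repeatedly solve cone-constrained PCA problems by exhaustive search (Sahiner et al., 2021).

Sahiner et al. (2024) asked for a formulation that combines the gradient steps of ordinary training with the guarantees of the convex program. They proposed a Burer-Monteiro (BM) factorization with $m$ neurons confined to each activation region, and stated that its local minima are global once $m$ reaches the rank of a solution. They also gave an optimality test for stationary points, which for ReLU is again a cone-constrained PCA problem. They did not obtain a convergence guarantee for gradient descent.

For ReLU, the statement about local minima is false. Section 4 gives six points in the plane on which the factorization has a spurious local minimum for every $m$. All the neurons of a region can gather on one part of its boundary while the missing neuron lies on another, and additional neurons can gather in the same place.

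We show that the goal can nevertheless be reached, by giving each boundary face a neuron of its own. If a network is not optimal, a most useful new neuron lies in the relative interior of some face. On that face, *every* nonzero neuron has a feasible descent direction, whatever its position and output weights. So rank one per face suffices, and first-order conditions certify global optimality.

### 1.1 CONTRIBUTIONS

- We give an exact factorization of convex ReLU networks in which all stationary points with nonzero neurons, and all local minima, are globally optimal (Theorem 3.3).
- We prove that every face is needed on symmetric data in general position (Theorem 3.4).
- We bound the optimality gap using only projected gradients, including at non-stationary points (Theorem 3.5).
- We prove global convergence of projected gradient flow (Theorem 3.6) and a polynomial iteration bound for projected gradient descent (Theorem 3.7). Both hold at a fixed finite width, without noise or non-degeneracy assumptions.
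- We show that the factorization by regions has local minima with arbitrarily large relative gap at every width (Proposition 4.1).

For $n$ samples in fixed dimension $d$, we use $O(n^{d-1})$ neurons, the same order as the number of regions for generic data. Exponential growth in $d$ is expected, because training is NP-hard (Wang & Pilanci, 2023).

### 1.2 RELATED WORK

**Burer-Monteiro factorization.** Guarantees for the method of Burer & Monteiro (2003) typically use second-order conditions and the freedom to rotate the columns of a factor (Boumal et al., 2016; McRae & Zhang, 2026). Cone constraints remove this freedom. A local minimum with a zero column is still global (Bach et al., 2008; Haeffele & Vidal, 2017), and perturbing the regularizer can force such a column (Liang et al., 2021). For ReLU, however, checking local minimality at a zero column is itself the hard PCA problem. Our certificate comes from the nonzero neurons.

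**Convex neural networks.** Wang et al. (2022) use the faces of the arrangement, which they call trichotomies, to describe optimal scalar-output networks. Kim et al. (2025) construct non-increasing paths to an optimum for vector outputs. Such paths do not exclude non-strict spurious minima. For scalar outputs, Boursier et al. (2026) show that at width about $n^d$ most activation cones contain no spurious minimum. With one output, fixing activation patterns and output signs leaves a convex problem after rescaling. With several outputs, the two signs become a sphere of directions and this reduction is lost.

**Gradient descent for wide networks.** Chizat & Bach (2018) and Petit et al. (2026) show that infinite-width gradient flows are optimal if they converge. Wei et al. (2019) obtain polynomial time at infinite width by injecting fresh neurons. Chizat (2022) obtains exact convergence at finite width for smooth, non-degenerate problems, with a width that depends on the non-degeneracy. We borrow from this line the idea that a persistently violated dual constraint forces some neuron to grow.

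**Copositivity.** A symmetric matrix is copositive exactly when each principal submatrix maps some nonzero non-negative vector to a non-negative vector (Gaddum, 1958; see also Dickinson, 2019). Identity (6) below adapts the argument behind this criterion to arrangements. Our observation is that the stationarity conditions of a suitable factorization supply such a certificate automatically.

## 2 PRELIMINARIES

We write $(\cdot)_+=\max\{0,\cdot\}$, and $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix. Throughout, $\beta>0$ and $F$ is non-negative, convex and differentiable. A point $\theta$ of a convex set $\Theta$ is *stationary* for $f$ if $\langle\nabla f(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$. Proofs appear in Appendix A.

### 2.1 TWO-LAYER RELU NETWORKS AND THEIR CONVEX PROGRAMS

For data $X\in\mathbb R^{n\times d}$ and $c$ outputs, the optimal value over all widths is

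$$p^*:=\inf_{m}\ \inf_{u_j\in\mathbb R^d,\ v_j\in\mathbb R^c}F\Big(\sum_{j=1}^m(Xu_j)_+v_j^\top\Big)+\frac\beta2\sum_{j=1}^m\big(\|u_j\|^2+\|v_j\|^2\big).\tag{1}$$

Let $D_1,\dots,D_P$ be the patterns $\mathrm{diag}(\mathbb 1\{Xu\ge0\})$. Sahiner et al. (2021) show that

$$p^*=\min_{Z_j}F\Big(\sum_{j=1}^PD_jXZ_j\Big)+\beta\sum_{j=1}^P\|Z_j\|_{*,j},\tag{2}$$

where $\|\cdot\|_{*,j}$ is the gauge of $\mathrm{conv}\{uv^\top:(2D_j-I)Xu\ge0,\ \|u\|\le1,\ \|v\|\le1\}$. Our proofs use only (1).

### 2.2 THE FACTORIZATION BY REGIONS

Sahiner et al. (2024) set $Z_j=U_jV_j^\top$, with $m$ columns in each factor, and solve

$$\min_{U_j,V_j:\ (2D_j-I)XU_j\ge0}F\Big(\sum_{j=1}^PD_jXU_jV_j^\top\Big)+\frac\beta2\sum_{j=1}^P\big(\|U_j\|_F^2+\|V_j\|_F^2\big).\tag{3}$$

For data in general position, the nonzero cones in (3) are the full-dimensional regions cut out by the hyperplanes $x_i^\top u=0$.

### 2.3 FACES

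Let $H\in\mathbb R^{r\times d}$ have rank $d$ and rows $h_i^\top$. Each $w\ne0$ lies in the relative interior of its *face*

$$K(w):=\{u:\ \mathrm{sign}(h_i^\top u)\in\{0,\mathrm{sign}(h_i^\top w)\}\text{ for all }i\},$$

which is a closed polyhedral cone. Let $\mathcal K$ be the set of faces and $N=|\mathcal K|$. A face of codimension $k$ is a region of the arrangement induced on an intersection of $k$ hyperplanes. The region count of Cover (1965) therefore gives

$$N\le2\sum_{k+j<d}\binom rk\binom{r-k}j=2\sum_{i<d}2^i\binom ri\le2(2r+1)^{d-1}.$$

We call $H$ *refined* if it includes the rows of $I_d$. We fix a norm $\ell$ that is linear on each face, taking $\ell(u)=\|u\|_1$ if $H$ is refined and $\ell(u)=\|Hu\|_1$ otherwise.

## 3 THE FACE FACTORIZATION OF CONVEX NEURAL NETWORKS

### 3.1 MLPs

Let $H$ include the rows of $X$, and write the vectorized output of a neuron as $A(u)v=\mathrm{vec}((Xu)_+v^\top)$. On each face $K$, the matrix-valued map $A$ agrees with a linear map $A_K$, obtained by fixing the activation pattern. Except in Theorem 3.4, this is the only property of the architecture that we use in this subsection.

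The *face factorization* has one neuron $\theta_K=(u_K,v_K)$ per face:

$$\min_{\theta\in\Theta}f(\theta):=F(y(\theta))+\frac\beta2\|\theta\|^2,\qquad y(\theta):=\sum_{K\in\mathcal K}A_K(u_K)v_K,\qquad\Theta:=\prod_{K\in\mathcal K}(K\times\mathbb R^c).\tag{4}$$

The objective is differentiable and the constraints are linear. Each feasible point is a ReLU network with the same objective in (1), so $f\ge p^*$ on $\Theta$.

Given $\theta$, put

$$\lambda=\nabla F(y(\theta)),\qquad g(u)=A(u)^\top\lambda,\qquad G_Ku=A_K(u)^\top\lambda,\qquad\sigma=\max_{\|u\|=1}\|g(u)\|.$$

The gradient with respect to $\theta_K$ is $\nabla_Kf=(\beta u_K+G_K^\top v_K,\ \beta v_K+G_Ku_K)$. Computing $\sigma$ is the cone-constrained PCA problem. Our first lemma extends the relative optimality bound of Sahiner et al. (2024) to non-stationary points, using their dual rescaling.

**Lemma 3.1.** *For every $\theta\in\Theta$,*

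$$f(\theta)\le\max\{1,\sigma/\beta\}\,p^*+\tfrac12\langle\nabla f(\theta),\theta\rangle.\tag{5}$$

The next lemma finds one direction that descends on an entire face.

**Lemma 3.2.** *If $\sigma>\beta$, there are a face $K$, a vector $w\in K$ with $\ell(w)=1$, and $\gamma>0$ such that*

$$\langle G_Kw,G_Ku\rangle-\beta^2\langle w,u\rangle=\gamma\,\ell(u)\qquad\text{for all }u\in K.\tag{6}$$

*Consequently, with $z=-G_Kw/\beta$,*

$$\langle\beta u+G_K^\top v,\,w\rangle+\langle\beta v+G_Ku,\,z\rangle=-\frac\gamma\beta\,\ell(u)\qquad\text{for all }u\in K,\ v\in\mathbb R^c.\tag{7}$$

*If $H$ is refined, then $\gamma\ge(\sigma^2-\beta^2)/d$.*

The output weights cancel in (7). For this reason the number of neurons does not depend on $c$.

**Theorem 3.3.** *Let $\theta$ be a stationary point of (4).*

1. *If $u_K\ne0$ for every $K$, then $f(\theta)=p^*$.*
2. *If $f(\theta)>p^*$, there are $a>0$ and a direction $\Delta$, feasible for all step sizes $t\ge0$, such that $f(\theta+t\Delta)=f(\theta)-at^2+o(t^2)$.*

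*In particular, every local minimum of (4) is global, and $\min_\Theta f=p^*$.*

No rank condition appears. The next theorem shows that width on some faces cannot make up for the absence of another.

**Theorem 3.4.** *Let $B\in\mathbb R^{k\times d}$, $k\ge d$, have every $d$ rows linearly independent. Let $H=X=\begin{bmatrix}B\\-B\end{bmatrix}$, $c=2k$ and $F=\frac12\|\cdot-Y\|_F^2$. Modify (4) by assigning $m_K\ge0$ neurons to each face $K$. Then all local minima have value $p^*$ for every $Y$ if and only if $m_K\ge1$ for every $K$.*

Theorem 3.3 also has a quantitative form. Let $\rho_K$ be the norm of the projection of $-\nabla_Kf(\theta)$ onto the tangent cone of $K\times\mathbb R^c$ at $\theta_K$. These residuals vanish at stationary points.

**Theorem 3.5.** *Let $H$ be refined. Every $\theta\in\Theta$ with all $u_K\neq0$ satisfies*

$$f(\theta)-p^*\le\frac{d\,p^*}\beta\max_K\frac{\rho_K}{\|u_K\|_1}+\frac12\sum_K\rho_K\|\theta_K\|.$$

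We now turn to training. Under inequality constraints, strict saddles can attract open sets of initializations, so convergence requires its own proof. Let $N_\Theta$ denote the normal cone.

**Theorem 3.6.** *Let $H$ be refined and $F$ real analytic. If initially $\|v_K\|<\|u_K\|$ for every $K$, then the projected gradient flow $\dot\theta\in-\nabla f(\theta)-N_\Theta(\theta)$ converges to a point of value $p^*$.*

This covers the squared and cross-entropy losses, started from any nonzero first-layer weights and a zero output layer, at any scale.

In discrete time a projection can set a neuron to zero. We prevent this with a small floor, and iterate

$$\theta^{t+1}=\Pi_{\Theta_\delta}\big(\theta^t-\eta\nabla f(\theta^t)\big),\qquad\Theta_\delta:=\{\theta\in\Theta:\|u_K\|_1\ge\delta\text{ for all }K\}.\tag{8}$$

For refined $H$ the floor is a linear constraint. The projection is then one convex quadratic program in $d$ variables per neuron.

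**Theorem 3.7.** *Let $H$ be refined, let $\nabla F$ be $L$-Lipschitz, and let $\alpha>0$ satisfy $\|A_K(u)v\|\le\alpha\|u\|\|v\|$ for all $K,u,v$. Given $E>0$ and $\varepsilon\in(0,1]$, take*

$$R=\sqrt{2E/\beta},\qquad\kappa=1+\frac{2L\alpha^2E}{\beta^2},\qquad\eta=\frac1{9\beta\kappa},\qquad0<\delta\le\frac{\varepsilon R}{8\sqrt{\kappa N}}.$$

*From every $\theta^0\in\Theta_\delta$ with $f(\theta^0)\le E$, the iterates (8) satisfy $f(\theta^t)\le p^*+\varepsilon E$ whenever*

$$t\ge C\,d^4\kappa^6\varepsilon^{-3}\log^2(\kappa R/\delta),$$

*where $C$ is an absolute constant.*

For the largest allowed $\delta$, the logarithm is $O(d\log(2r)+\log(\kappa/\varepsilon))$. The iteration count is thus polynomial in $d$, and it does not depend on how thin the regions are.

For example, take the averaged squared loss with inputs and labels of norm at most one, and start at $v_K=0$, $\|u_K\|_1=\delta$. We may use $L=1/n$, $\alpha=\sqrt n$ and $E=1$, so $\kappa=1+2/\beta^2$. The count is then polynomial in $d$, $1/\beta$, $1/\varepsilon$ and $\log n$.

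*Remark* 3.8. One may subsample the regions and keep all their nonzero faces. Theorems 3.3 and 3.5–3.7 hold with the same proofs, with first-layer weights in the definitions of $p^*$ and $\sigma$ restricted to the sampled regions.

### 3.2 CNNs

Let $X_i\in\mathbb R^{s\times d}$ hold the $s$ patches of sample $i$, so that $d$ is the filter size. A channel with linear pooling matrix $P_a$ outputs $VP_a(X_iu)_+$. This is linear in $v=\mathrm{vec}(V)$. It is also linear in $u$ on each face, once $H$ contains all patches. Max pooling has the same property once $H$ also contains the differences between patches of each sample. Appending $I_d$ gives the following.

**Corollary 3.9.** *Theorems 3.3 and 3.5–3.7 hold for two-layer ReLU CNNs. For fixed filter size $d$, the face factorization has $O((ns)^{d-1})$ channels with linear pooling and $O((ns^2)^{d-1})$ channels with max pooling.*

### 3.3 MULTI-HEAD SELF-ATTENTION

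For token matrices $X_i\in\mathbb R^{s\times d}$, a ReLU attention head outputs $(X_iUX_i^\top)_+X_iV$. Take $u=\mathrm{vec}(U)$ and $v=\mathrm{vec}(V)$. Since $\mathrm{vec}(X_iUX_i^\top)=(X_i\otimes X_i)u$, we let $H$ consist of the matrices $X_i\otimes X_i$ and $I_{d^2}$.

**Corollary 3.10.** *Theorems 3.3 and 3.5–3.7 hold for ReLU self-attention with one head per face, with $d^2$ in place of $d$ and $r=ns^2+d^2$.*

## 4 AN EXAMPLE: THE RELATIVE OPTIMALITY GAP WITH REGIONS ALONE

Take six unit vectors in the plane. Give label $1$ to those at angles $0^\circ,120^\circ,240^\circ$, and label $0$ to those at $90^\circ,210^\circ,330^\circ$. Let $c=1$ and $F=\frac12\|\cdot-Y\|^2$. The data are in general position, and the regions are twelve sectors of angle $30^\circ$.

**Proposition 4.1.** *For this data, every $m\ge1$ and every $\beta\in(0,1/36)$, problem (3) has a local minimum of value $\hat p\ge9/14$ and a feasible point of value less than $23\beta$. The local minimum is therefore spurious, and*

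$$\frac{\hat p-p^*}{p^*}\ge\frac1{36\beta}-1.$$

*In each block of this local minimum, all $m$ columns are equal.*

Here every $Z_j$ has rank at most one, and the local minimum is rank-deficient for $m\ge2$. So neither of the two rank conditions proposed by Sahiner et al. (2024) guarantees global optimality in (3). By Theorem 3.3, the factorization with one neuron in each sector and one on each of the twelve boundary rays has no spurious local minimum for any labels.

## 5 CONCLUSION

Convex ReLU networks have a finite BM factorization with no spurious local minima, and projected gradient methods solve it globally. It uses one neuron on every face of the arrangement, and in general no face can be omitted.

The guarantees concern cone-constrained neurons and do not cover unconstrained training. We also do not claim a smaller total running time than Frank-Wolfe with exhaustive search. It remains open whether natural data distributions admit a much smaller sufficient family of faces.

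## A PROOFS

### A.1 PROOF OF LEMMA 3.1

Let $y=y(\theta)$ and $\tau=1/\max\{1,\sigma/\beta\}$. Take any network $\theta'=(u_j,v_j)_j$, of any width, with output $y'$. Then

$$\langle\lambda,y'\rangle=\sum_j\langle g(u_j),v_j\rangle\ge-\tfrac\sigma2\|\theta'\|^2.$$

Since $F$ is non-negative and convex, and $\tau\sigma\le\beta$,

$$F(y')+\tfrac\beta2\|\theta'\|^2\ge\tau\big(F(y)+\langle\lambda,y'-y\rangle\big)+\tfrac\beta2\|\theta'\|^2\ge\tau\big(F(y)-\langle\lambda,y\rangle\big).$$

Also $\langle\nabla f(\theta),\theta\rangle=2\langle\lambda,y\rangle+\beta\|\theta\|^2$, so $F(y)-\langle\lambda,y\rangle=f(\theta)-\frac12\langle\nabla f(\theta),\theta\rangle$. Taking the infimum over $\theta'$ gives (5). ∎

### A.2 PROOF OF LEMMA 3.2

The function $Q(u)=\|g(u)\|^2-\beta^2\|u\|^2$ is continuous and positively homogeneous of degree two. Let $w$ maximize it on the compact set $\{\ell=1\}$, with value $\gamma$. Since $\sigma>\beta$, we have $\gamma>0$. If $\ell=\|\cdot\|_1$, rescaling a unit vector that attains $\sigma$ gives $\gamma\ge(\sigma^2-\beta^2)/d$.

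Let $K=K(w)$. On $K$, the function $Q-\gamma\ell^2$ agrees with a quadratic form. It is non-positive on $K$ and vanishes at the relative interior point $w$. Its derivative at $w$ therefore vanishes along the span of $K$, which gives (6).

On the left of (7), the terms $\langle v,G_Kw\rangle$ and $\beta\langle v,z\rangle$ cancel. The remainder is $\beta\langle u,w\rangle-\langle G_Ku,G_Kw\rangle/\beta$, which equals $-\gamma\ell(u)/\beta$ by (6). ∎

### A.3 PROOF OF THEOREM 3.3

Both $0$ and $2\theta$ are feasible, so stationarity gives $\langle\nabla f(\theta),\theta\rangle=0$. Suppose $f(\theta)>p^*$. Lemma 3.1 gives $\sigma>\beta$, and we take $K,w,z,\gamma$ from Lemma 3.2.

Let $\Delta$ equal $(w,z)$ in block $K$ and zero elsewhere. Since $K$ is a convex cone, $\theta+t\Delta$ is feasible for all $t\ge0$. Stationarity and (7) give $0\le-\gamma\ell(u_K)/\beta$. Hence $u_K=0$, which proves part 1.

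Stationarity in $v_K$ now gives $v_K=0$. Thus $y(\theta+t\Delta)=y(\theta)+t^2A_K(w)z$, and

$$f(\theta+t\Delta)-f(\theta)=t^2\Big(\langle G_Kw,z\rangle+\tfrac\beta2\|w\|^2+\tfrac\beta2\|z\|^2\Big)+o(t^2)=-\frac{\gamma}{2\beta}t^2+o(t^2).$$

This proves part 2, so every local minimum has value $p^*$. A minimum exists because $f$ is coercive. The argument is unchanged if some faces carry additional neurons. ∎

### A.4 PROOF OF THEOREM 3.4

We use the following test here and in Section A.8.

**Lemma A.1.** *Consider a network whose neurons $(u_j,v_j)$ have $u_j$ confined to given cones, and define $g$ from its output as in Section 3.1. Suppose that for every $j$ we have $v_j=-g(u_j)/\beta$, and $\|g(u)\|\le\beta\|u\|$ for all feasible $u$ near $u_j$, with equality at $u_j$. Then the network is a local minimum.*

*Proof.* Put

$$\psi(u,v)=\langle g(u),v\rangle+\tfrac\beta2(\|u\|^2+\|v\|^2)=\frac{\beta^2\|u\|^2-\|g(u)\|^2+\|\beta v+g(u)\|^2}{2\beta}.$$

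By convexity of $F$, a perturbation changes the objective by at least $\sum_j[\psi(u_j',v_j')-\psi(u_j,v_j)]$. Each $\psi(u_j,v_j)$ is zero, and $\psi\ge0$ at nearby feasible points. ∎

Sufficiency in Theorem 3.4 follows from Section A.3. For necessity, suppose $m_{K_0}=0$. We construct a dual constraint that is violated on $K_0$ but holds near a suitable point of every other face. We then choose labels that realize it.

**Step 1: the faces.** Write $a(u)=(Xu)_+$ and $\Sigma=\{u:\sum_ia_i(u)=1\}=\{u:\|Bu\|_1=1\}$. The two halves of $a(u)$ differ by $Bu$, so $u=Ta(u)$ for a fixed matrix $T$. By symmetry of $X$,

$$K(w)=\{u:\mathrm{supp}\,a(u)\subseteq\mathrm{supp}\,a(w)\}.$$

Call $\mathrm{supp}\,a(w)$ the support of this face.

Choose $w_0\in\Sigma$ with $K(w_0)=K_0$. Let $I_+,I_0,I_-$ index the rows on which $x_i^\top w_0$ is positive, zero and negative. The rows in $I_0$ are the two signs of fewer than $d$ independent rows of $B$. So for each $i\in I_0$, perturbing $w_0$ gives a face $K_i$ with support $I_+\cup\{i\}$. A support containing $I_+$ is disjoint from $I_-$. Hence every face strictly containing $K_0$ contains some $K_i$.

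**Step 2: the faces $K_i$.** For small $\epsilon>0$, let

$$q_0(u)=\|u-w_0\|^2-\epsilon^2,\qquad\Omega=\{u\in\Sigma:\|u-w_0\|\ge2\epsilon\}.$$

We take $\epsilon$ small enough that $a_j>0$ on $\Sigma\setminus\Omega$ for all $j\in I_+$. A face not containing $K_0$ then meets $\Sigma$ only within $\Omega$.

For $i\in I_0$, let $\mu_i$ be the minimum of $(q_0+a_i)/a_i^2$ over $K_i\cap\Omega\cap\{a_i>0\}$. This set is nonempty for small $\epsilon$. The ratio is at least $1/a_i$ there, so the minimum is attained, say at $w_i$.

On $\|u-w_0\|=2\epsilon$ the ratio is at least $1/(2\epsilon\|x_i\|)$. At a fixed point with $a_i>0$ it stays bounded as $\epsilon\to0$. We can therefore fix $\epsilon$ so that all minimizers satisfy $\|u-w_0\|>2\epsilon$. Define

$$\tilde q=q_0+\sum_{i\in I_0}(a_i-\mu_ia_i^2),\qquad\pi=\sum_{i\in I_-}a_i+\sum_{i,j\in I_0,\ i<j}a_ia_j.$$

The function $\pi\ge0$ vanishes exactly on $K_0\cup\bigcup_iK_i$. On the part of this union in $\Omega$ we have $\tilde q\ge0$, with equality exactly at the minimizers above.

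**Step 3: all of $\Omega$.** We claim that $q:=\tilde q+M\pi$ is non-negative on $\Omega$ for large $M$. By compactness, it suffices to prove this near each $\bar u\in\Omega$. This is clear if $\pi(\bar u)>0$ or $\tilde q(\bar u)>0$.

Otherwise $\bar u$ is a minimizer on some $K_i$, so $a_i(\bar u)>0$ and $\|\bar u-w_0\|>2\epsilon$. The distance to a nonempty polyhedron is at most a constant times the total violation of its inequalities (Hoffman, 1952). Thus, for $u\in\Sigma$ near $\bar u$,

$$\mathrm{dist}(u,K_i)\le C_1\sum_{j\notin I_+\cup\{i\}}a_j(u)\le C_2\,\pi(u).$$

Projecting onto $K_i$ and rescaling gives $u'\in K_i\cap\Sigma$ with $\|u-u'\|\le C_3\pi(u)$. This point is near $\bar u$, so it lies in $\Omega$ and $\tilde q(u')\ge0$. Since $\tilde q$ is Lipschitz on $\Sigma$, we get $\tilde q(u)\ge-C_4\pi(u)$. The claim follows.

On $\Sigma$, the function $q$ is a polynomial of degree at most two in $a(u)$. Homogenizing with $\sum_ia_i$ extends it to $q(u)=a(u)^\top Sa(u)$ on $\mathbb R^d$, with $S$ symmetric. We have shown that:

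- $q(w_0)<0$;
- $q\ge0$ on every face not containing $K_0$;
- $q(w_i)=0$, and $q\ge0$ near $w_i$, for each $i\in I_0$.

**Step 4: the labels.** Choose $\nu>0$ with $I-\nu B^\top B\succeq0$, and put $J=\nu I+T^\top(I-\nu B^\top B)T\succ0$. Since $\|a(u)\|=\|Bu\|$, we have $a(u)^\top Ja(u)=\|u\|^2$. Choose $t>0$ with $J-tS\succeq0$. Set $\Lambda=\beta(J-tS)^{1/2}$ and $g(u)=\Lambda^\top a(u)$. Then

$$\beta^2\|u\|^2-\|g(u)\|^2=\beta^2t\,q(u).$$

On each face strictly containing $K_0$, put all first-layer weights at some $w_i$ in that face. Set all other first-layer weights to zero, and take $v_j=-g(u_j)/\beta$. Let $\hat Y$ be the output of this network and set $Y=\hat Y-\Lambda$, so that $\nabla F(\hat Y)=\Lambda$.

By Lemma A.1 the network is a local minimum. Adding the neuron $s(w_0,-g(w_0)/\beta)$ changes the objective in (1) by $\frac12\beta t\,q(w_0)s^2+o(s^2)$, which is negative for small $s>0$. The value of the local minimum therefore exceeds $p^*$. ∎

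### A.5 PROOF OF THEOREM 3.5

Every $\zeta$ in the tangent cone satisfies $-\langle\nabla_Kf,\zeta\rangle\le\rho_K\|\zeta\|$. Taking $\zeta=-\theta_K$ and summing gives $\langle\nabla f,\theta\rangle\le\sum_K\rho_K\|\theta_K\|$.

If $\sigma>\beta$, take $\zeta=(w,z)$ from Lemma 3.2. Since $\|w\|\le1$, we have $\|\zeta\|\le(\sigma+\beta)/\beta$. By (7),

$$\frac{\sigma^2-\beta^2}d\|u_K\|_1\le\rho_K(\sigma+\beta).$$

Hence $\sigma-\beta\le d\rho_K/\|u_K\|_1$. Substituting both bounds in (5) completes the proof. ∎

### A.6 PROOF OF THEOREM 3.6

We use two standard facts. First, the projected flow of a smooth coercive function on a closed convex set exists for all time. For almost every $t$ it satisfies $\frac{d}{dt}f=-\|\dot\theta\|^2$ and $\|\dot\theta\|=\mathrm{dist}(0,\nabla f+N_\Theta)$ (Brézis, 1973).

Second, if $f$ is analytic and $\Theta$ is a polyhedron, then near each stationary point $\bar\theta$,

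$$|f-f(\bar\theta)|^\omega\le C\,\mathrm{dist}(0,\nabla f+N_\Theta)$$

for some $\omega\in(0,1)$ and $C$ (Bolte et al., 2007, Theorem 3.1).

By the first fact, the trajectory is bounded and has a stationary accumulation point $\bar\theta$. By the second, its length near $\bar\theta$ is bounded by a constant times the decrease of $(f-f(\bar\theta))^{1-\omega}$. Hence it converges to $\bar\theta$.

Suppose $f(\bar\theta)>p^*$. Section A.3 gives $K,w,z,\gamma$ at $\bar\theta$, with $\bar\theta_K=0$. Write $(u,v)$ for block $K$ along the flow, and $G(t)\to G$ for its matrix $G_K$.

Normal vectors to the cone $K$ at $u$ are orthogonal to $u$. Therefore

$$\tfrac d{dt}\big(\|u\|^2-\|v\|^2\big)=-2\beta\big(\|u\|^2-\|v\|^2\big).$$

It follows that $\|v\|\le\|u\|$ and $\|u\|\ge c_0e^{-\beta t}$ for some $c_0>0$.

Since $H$ is refined, $K$ lies in an orthant and $\langle u,w\rangle\ge0$. By (6), for large $t$,

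$$\tfrac d{dt}\big(e^{\beta t}\langle v,z\rangle\big)=\frac{e^{\beta t}}\beta\langle G(t)u,Gw\rangle\ge\frac{e^{\beta t}}\beta\big(\gamma-o(1)\big)\|u\|_1\ge\frac{\gamma c_0}{2\beta}.$$

Thus $\phi:=\langle u,w\rangle+\langle v,z\rangle$ is eventually positive. Normal vectors to $K$ have non-positive inner product with $w$, so (7) gives

$$\dot\phi\ge\frac\gamma\beta\|u\|_1-o(1)\big(\|u\|+\|v\|\big)\ge0$$

for large $t$. A positive non-decreasing function cannot tend to zero. This contradicts $(u,v)\to0$. ∎

### A.7 PROOF OF THEOREM 3.7

**Step 1: normalization and descent.** Replace $f(\theta)$ by $f(R\theta)/(\beta R^2)$ and absorb $\alpha$ into $F$. We may then assume

$$\beta=\alpha=R=1,\qquad E=\tfrac12,\qquad L\le\kappa,\qquad\eta=\frac1{9\kappa},\qquad\delta\le\frac{\varepsilon}{8\sqrt{\kappa N}}.$$

We have $\|y(\theta)\|\le\|\theta\|^2/2$. The Jacobian of $y$ is linear in $\theta$ and has norm at most $\|\theta\|$. Each $G_K$ is linear in $\lambda$, with $\|G_K\|\le\|\lambda\|$. Non-negativity of $F$ gives $\|\nabla F\|^2\le2LF$. Hence, on $\{f\le\frac12\}$,

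$$\|\theta\|\le1,\qquad\|G_K\|\le\|\lambda\|\le\sqrt\kappa,\qquad\|\nabla f\|\le2\sqrt\kappa,\qquad\|G_K(\theta)-G_K(\theta')\|\le\kappa\|\theta-\theta'\|.$$

On the ball of radius $2$ we have $\|\lambda\|\le\sqrt\kappa+\frac52\kappa$, by comparison with $\theta^0$. So $\nabla f$ is Lipschitz on this ball, with constant at most $1+(\sqrt\kappa+\frac52\kappa)+4\kappa\le1/\eta$.

A step from a feasible point with $f\le\frac12$ has length at most $2\eta\sqrt\kappa<1$, so it stays in this ball. Write $\Delta_t=\theta^{t+1}-\theta^t$. The descent lemma gives, by induction,

$$f(\theta^{t+1})\le f(\theta^t)-\|\Delta_t\|^2/(2\eta).\tag{9}$$

Fix $e\in[\varepsilon,1]$ and put

$$\xi=\frac e{4d\sqrt\kappa},\qquad\mu=\frac{\eta\xi}{2\sqrt\kappa}=\frac e{72d\kappa^2},\qquad b=\log\frac{3\sqrt\kappa}\delta,\qquad W=\Big\lceil\frac{3b+6}\mu\Big\rceil.$$

Steps 2 and 3 prove that slow progress implies near-optimality:

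$$f(\theta^t)-f(\theta^{t+W})\le\frac{\xi^2}{2\eta\kappa^2W}\quad\Longrightarrow\quad f(\theta^t)\le p^*+\frac e2.\tag{10}$$

Relabel time so that $t=0$. The hypothesis and (9) give $\sum_{j<W}\|\Delta_j\|^2\le\xi^2/(\kappa^2W)$. By Cauchy-Schwarz, $\|\theta^j-\theta^0\|\le\xi/\kappa$ for $j\le W$. Every $G_K$ thus stays within $\xi$ of its value at $\theta^0$.

**Step 2: $\sigma\le1+e/2$ at $\theta^0$.** Suppose otherwise. Lemma 3.2 gives $K,w,z$ with $\gamma\ge e/d=4\xi\sqrt\kappa$, $\|w\|\le1$ and $\|z\|\le\sqrt\kappa$. Let $(u_j,v_j)$ be block $K$ of $\theta^j$, and put

$$\phi_j=\langle u_j,w\rangle+\langle v_j,z\rangle,\qquad\Psi_j=\phi_j-2\xi\|v_j\|.$$

Adding $(w,z)$ to a feasible block keeps it feasible. So projection cannot decrease the inner product with $(w,z)$. By (7) and the bound on the change in $G_K$,

$$\phi_{j+1}-\phi_j\ge\eta\big[(\gamma-\xi\sqrt\kappa)\|u_j\|_1-\xi\|v_j\|\big].$$

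The update of $v$ is unconstrained, so $\|v_{j+1}\|\le(1-\eta)\|v_j\|+\eta\sqrt\kappa\|u_j\|_1$. Also $|\Psi_j|\le2\sqrt\kappa(\|u_j\|+\|v_j\|)\le3\sqrt\kappa$. Combining these bounds,

$$\Psi_{j+1}-\Psi_j\ge\eta\big[(\gamma-3\xi\sqrt\kappa)\|u_j\|_1+\xi\|v_j\|\big]\ge\eta\xi\big(\|u_j\|_1+\|v_j\|\big)\ge\mu\max\{|\Psi_j|,\delta\}.$$

Thus $\Psi_0,\dots,\Psi_W$ increases within $[-3\sqrt\kappa,3\sqrt\kappa]$. We count its terms.

- Below $-\delta$, its magnitude shrinks by a factor $1-\mu$ or better per step. This allows at most $1+b/\mu$ terms.
- In $[-\delta,\delta]$, it gains at least $\mu\delta$ per step. This allows at most $1+2/\mu$ terms.
- Above $\delta$, it grows by a factor of at least $1+\mu$ per step. This allows at most $1+2b/\mu$ terms.

The total is at most $(3b+5)/\mu<W$, a contradiction.

**Step 3: the remaining term in (5).** Choose $\theta'\in\Theta_\delta$ with $v'_K=0$ and $\|u'_K\|_1=\delta$ for all $K$. Then $\|\theta'\|\le\delta\sqrt N\le e/(8\sqrt\kappa)$. The projection inequality $\langle\nabla f(\theta^0)+\Delta_0/\eta,\ \theta'-\theta^1\rangle\ge0$ gives

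$$\langle\nabla f(\theta^0),\theta^0\rangle\le\frac{2\|\Delta_0\|}\eta+2\sqrt\kappa\big(\|\theta'\|+\|\Delta_0\|\big)\le20\kappa\|\Delta_0\|+\frac e4.$$

Since $W\ge400$, we have $20\kappa\|\Delta_0\|\le20\xi/\sqrt W\le e/4$. Lemma 3.1, Step 2 and $p^*\le\frac12$ now give

$$f(\theta^0)\le(1+e/2)p^*+e/4\le p^*+e/2.$$

This proves (10).

**Step 4: counting iterations.** Suppose the gap $f-p^*$ is at most $e$. Since $f\ge p^*$, at most $2\eta\kappa^2We/\xi^2$ consecutive windows of length $W$ can violate the hypothesis of (10). The gap therefore falls to $e/2$ within

$$W+\frac{2\eta\kappa^2W^2e}{\xi^2}=O\big(d^4\kappa^6b^2e^{-3}\big)$$

iterations, and it stays there by (9).

The initial gap is at most $\frac12$. Apply this bound with $e=2^k\varepsilon,2^{k-1}\varepsilon,\dots,\varepsilon$, where $\frac12<2^k\varepsilon\le1$. Summing the geometric series gives a gap of at most $\varepsilon/2=\varepsilon E$ after $O(d^4\kappa^6b^2\varepsilon^{-3})$ iterations. In the original variables, $b=O(\log(\kappa R/\delta))$. ∎

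### A.8 PROOF OF PROPOSITION 4.1

Call a unit vector *even* if its angle is a multiple of $60^\circ$, and *odd* if its angle is an odd multiple of $30^\circ$. Each sector is spanned by one even vector $e$ and one odd vector $e'$. The only other cone in (3) is $\{0\}$, whose neurons we set to zero.

Consider the function

$$x\mapsto t\sum_{e\text{ even}}(x^\top e)_++t'\sum_{e'\text{ odd}}(x^\top e')_+.$$

It equals $2t+\sqrt3t'$ on the points labeled $1$, and $\sqrt3t+2t'$ on those labeled $0$. It fits the labels exactly when $t=2$ and $t'=-\sqrt3$. Assigning one ray to each sector, with balanced weights, gives a feasible point of value $6(2+\sqrt3)\beta<23\beta$.

Now take $t=2(1-\beta)/7$ and $t'=0$. Realize this function by setting all $m$ neurons in each sector to $(u,v)=\sqrt{t/(2m)}\,(e,1)$, where $e$ is the even vector of that sector. The residuals, label minus prediction, are $r_1=1-2t$ and $r_0=-\sqrt3t$ on the two classes. For all even $e$ and odd $e'$,

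$$-g(e)=r_1+\tfrac{\sqrt3}2r_0=\beta,\qquad-g(e')=\tfrac{\sqrt3}2r_1+r_0=\tfrac{\sqrt3}2\beta+\tfrac14r_0<\tfrac{\sqrt3}2\beta.$$

On each sector $g$ is linear and $\langle e,e'\rangle=\sqrt3/2$. Hence $-g(u)\le\beta\langle e,u\rangle\le\beta\|u\|$ throughout the sector. Near its neurons we also have $-g(u)>0$, so $|g(u)|\le\beta\|u\|$ there. At the neurons equality holds and $v=-g(u)/\beta$. By Lemma A.1, this point is a local minimum.

Its value is at least its loss, which satisfies

$$\tfrac32\big((1-2t)^2+3t^2\big)\ge\tfrac9{14}.$$

Since $0<p^*<23\beta$ and $9/(14\cdot23)>1/36$, the bound on the relative gap follows. ∎
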